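# Cost-Oblivious Active Anomaly Detection with Switching Latency

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a sensor that must find a known number of anomalies, placed uniformly among homogeneous processes with known distributions. It probes one process at a time and loses $s$ time units at each switch. The best policy depends on how undeclared anomalies are charged. We ask how much faster the sensor must be for *one* policy to match *every* policy under *every* bounded nondecreasing cost of the detection times, as the error level $\alpha$ tends to zero. When $s=o(\log(1/\alpha))$, we give the required factor in closed form, and its supremum is $e/(e-1)$. For arbitrary latency, with the initial move counted as a switch, every factor above 2 suffices, and no constant below 2 suffices for all systems. When $s$ is proportional to $\log(1/\alpha)$ and the system then grows with a fixed fraction of anomalies, we determine the factor exactly through a one-dimensional shortest-path problem. It need not be monotone in the latency.

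**Keywords:** anomaly detection; sequential testing; switching cost; universal policy; ski rental

## 1. Introduction

Consider a search for $L$ abnormal processes among $M$, in which each anomaly does damage until it is declared. Qin, Feng, Yang and Hu [1] studied this problem with switching latency and a constant damage rate per anomaly. Since $L$ is known, there are two ways to proceed. The decision-maker can confirm the anomalies one by one (their Case I), or exclude all normal processes and then declare the anomalies together (their Case II). Their DMSC policy selects one case in advance by comparing the two costs.

That comparison relies on the form of the damage, which is often unknown. In a network with spare capacity, the first few repairs may restore service. In a network whose components work in series, only the last repair helps. Confirmation can be right for the first network and exclusion for the second, even when their observations have the same laws.

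We therefore ask what it costs not to know the cost. We look for a single policy that, on a sensor $R$ times faster, does as well as any policy designed for any nondecreasing cost. The objective is the smallest such $R$.

### 1.1. Related Work

Active testing goes back to Chernoff [2]. Cohen and Zhao [3] identified the choice between sampling the anomalies and sampling the normal processes for the total detection time. Cumulative costs were treated in [4,5], prescribed nonlinear costs in [6], and switching costs in [1,7,8]. Each of these works fixes its objective in advance.

Our declaration rule is an asynchronous form of the gap rule [9,10]. In [10], all decision times are asymptotically minimized together, but all streams are observed at once.

The closest result is that of Xing and Fellouris [11]. With one probe at a time, free switching and no information on the number of anomalies, they prove that one policy asymptotically minimizes the expected $k$-th detection time for all $k$ simultaneously. We show exactly when knowledge of that number makes this impossible, and by how much. Table 1 gives the comparison.

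**Table 1.** Objectives studied under a sampling constraint.

| | Without switching cost | With switching cost |
|---|---|---|
| One prescribed objective | [3–6] | [1,7,8] |
| All detection times, number of anomalies unknown | [11] | Proposition 1 (small latency) |
| All detection times, number of anomalies known | Theorem 1 | Theorems 1–3 |

Measuring missing information by extra speed is an idea from scheduling [12], where it has also been applied to unknown cost functions [13]. The linear program that arises for small latency is a fractional ski-rental problem with a bounded season. Its exponential solution and the constant $e/(e-1)$ are classical [14]; see also [15,16]. Deterministic rental strategies with several states and transition costs were computed by dynamic programming in [17]. Our contributions are the reduction of the detection problem to renting and buying, and its solution under latency.

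### 1.2. Contributions

The results below concern the limit $\alpha\to0$, with $B=\log(1/\alpha)$.

1. For $s=o(B)$ and all $M,L$, we find the exact factor. It exceeds 1 precisely when $1<(M-L)D(g\|f)/D(f\|g)<L$. For expected detection times, the result extends to heterogeneous processes and to bounds on the number of anomalies.
2. For every latency, every factor above 2 suffices. The constant is sharp for each pair of distributions.
3. For $s/B\to\sigma\in(0,\infty)$ and large systems with a fixed fraction of anomalies, we find the exact factor. In the interior of the zero-latency Case II region, it first rises above $e/(e-1)$ by a term of order $\sqrt\sigma$, and it tends to 1 as $\sigma\to\infty$.

### 1.3. Organization

Section 2 formulates the problem. Section 3 presents the Paced Exclusion (PE) policy and the theorems. Section 4 evaluates the formulas, and Section 5 concludes. The proofs are in Appendix A.

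## 2. System Model and Problem Formulation

### 2.1. System Model

The set $H$ of anomalies is uniform among the $L$-subsets of $\{1,\dots,M\}$, where $1\le L<M$. Write $N=M-L$. Given $H$, observations are independent, with density $g$ at anomalies and $f$ elsewhere. Both Kullback–Leibler divergences are positive and finite.

The sensor is always either observing or switching. An observation takes one time unit and a switch takes $s=s(\alpha)\ge0$. We count the initial move as a switch. This adds $s$ to every time in the model of [1] and matters only in Theorem 2.

A policy $\Gamma$ may be randomized. It gives each process $m$ an irrevocable decision $\delta_m\in\{0,1\}$ at a finite stopping time $\tau_m$. As in [1], a process can be declared while the sensor is elsewhere. The policy is *admissible* if
$$P(\delta_m=1\mid m\notin H)\le\alpha,\qquad P(\delta_m=0\mid m\in H)\le\alpha\qquad\text{for all }m.$$

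Let $T^\Gamma=(T_1\le\dots\le T_L)$ list the times $\tau_m$, $m\in H$. The cumulative cost of [1] is proportional to $\sum_kT_k$. More generally, any damage rate that depends on time and increases with the number of undeclared anomalies gives a nondecreasing function of $T^\Gamma$. For $R\ge1$, define
$$\Delta_R(\Gamma)=\sup_{\Phi,\Gamma'}\Big\{E\,\Phi(T^\Gamma/R)-E\,\Phi(T^{\Gamma'})\Big\},\qquad \Delta_R^*=\inf_\Gamma\Delta_R(\Gamma).\tag{1}$$
Here $\Gamma$ and $\Gamma'$ are admissible, and $\Phi:[0,\infty)^L\to[0,1]$ is Borel and coordinatewise nondecreasing. The competitor $\Gamma'$ may be tailored to $\Phi$.

**Definition 1.** A family of admissible policies $\Gamma_\alpha$ is *$R$-universal* if $\Delta_R(\Gamma_\alpha)\to0$ as $\alpha\to0$.

### 2.2. Notations

Let $S_m(t)$ be the sum of $\log(g/f)$ over the observations of process $m$ up to time $t$. Put
$$a=1/D(g\|f),\qquad b=1/D(f\|g).$$

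We also use a noiseless model, with time in units of $B$. A *trajectory* alternates between switches, each lasting at least $\sigma$, and stays. Each process has a *level* $x_m$, initially 0. During a stay, the level rises at rate $1/a$ at an anomaly and $1/b$ at a normal process, until it reaches 1. The *floor* is $y(t)=\min_{j\notin H}x_j(t)$. The trajectory is *valid* if every anomaly $i$ is declared at a time when
$$x_i+y\ge1.\tag{2}$$

A *schedule* is a deterministic rule that performs finitely many operations of the form "go to $m$ and raise it to level $x$". Its switches last exactly $\sigma$, and it learns the state of a process on first arrival. After each operation it declares the anomalies that satisfy (2). We write $t_k$ for its $k$-th declaration time.

## 3. The PE Policy

### 3.1. The PE Policy

By (2), raising the floor shortens every later confirmation, but it delays the next one. The PE policy paces these two kinds of work according to a schedule.

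**Algorithm 1.** The PE policy for a given schedule and margin $\varepsilon>0$.

1. On first arrival at a process, take $\lceil\sqrt B\rceil$ observations and guess its state from the sign of $S_m$.
2. Follow the schedule with the guessed states. To reach level $x$, bring the sample size up to $\lceil(1+\varepsilon)xaB\rceil$ at a guessed anomaly, and up to $\lceil(1+\varepsilon)xbB\rceil$ otherwise.
3. If the schedule ends or the guesses contradict $L$, continue in rounds of $\lceil B\rceil$ observations per process.
4. Throughout, declare $i$ abnormal as soon as $S_i-S_j\ge\log(LN/\alpha)$ for at least $N$ indices $j$. Once at least $L$ processes have been declared abnormal, declare the others normal and stop.

We use three schedules. All make their first arrivals in index order.

**Schedule 1 (small latency).** Fix $1\ge\xi_1\ge\dots\ge\xi_L\ge0$ and visit every process once. Then, for $k=1,\dots,L$, raise all normal processes to $1-\xi_k$ and the $k$-th anomaly to $\xi_k$.

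**Schedule 2 (any latency).** This schedule interleaves the two cases in the usual dovetailing manner. Keep pointers $i,j$, initially 0, and let
$$u=\sigma i+a\,|H\cap\{1,\dots,i\}|,\qquad v=\sigma j+b\,|\{1,\dots,j\}\setminus H|.$$
If $u+a\le v+b$, increment $i$, visit process $i$, and raise it to 1 if it is abnormal. Otherwise increment $j$, visit process $j$, and raise it to 1 if it is normal. Repeat until all anomalies are declared.

**Schedule 3 (large systems).** Fix floors $0=y_0\le\dots\le y_n\le1$, with $n\ge1$. As anomalies are discovered, assign them to groups $0,\dots,n$ in an evenly spread pattern with shares $\mu_0,\dots,\mu_n$. Each group $i\ge1$ is marked *early* or *late*.

- Stage 0 sweeps through all processes. It raises normal processes to $y_1$, group 0 to 1, and each early group $i$ to $1-y_i$. It leaves the late groups at 0.
- Stage $i\ge1$ interleaves two tasks evenly. If $i<n$, it revisits the normal processes and raises them to $y_{i+1}$. If group $i$ is late, it revisits that group and raises it to $1-y_i$.

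Appendix A.5 gives the parameters and adds a short initial period of pure confirmation.

### 3.2. Example

Let $M=3$, $L=2$, $s=0$ and $b=\sqrt2\,a$, and measure time in units of $aB$. Case I gives the detection times $(1,2)$, and Case II gives $(\sqrt2,\sqrt2)$. Each is slower than the other by a factor $\sqrt2$ in one coordinate.

Schedule 1 with $\xi_1=\xi_2=1/2$ half-excludes the normal process and then half-confirms each anomaly. Its times are about $(1.207,1.707)$. Both exceed the separate optima $(1,\sqrt2)$ by the factor $(1+\sqrt2)/2$, and Theorem 1 shows that this is best possible.

### 3.3. Performance Analysis

Following [1], we distinguish Scenario 1, where $s=o(B)$, from Scenario 2, where the latency is not negligible.

#### 3.3.1. Performance Analysis for Scenario 1

Let $r=Nb/a$ and $q=\lfloor r\rfloor$. Set $R_0=1$ if $r\le1$ or $r\ge L$. For $1<r<L$, define $R_0$ by
$$1-\frac1{R_0}=\begin{cases}\dfrac{L-r}{q}\Big(1-\dfrac1r\Big)^{L-q},&L\le2q,\\[3mm]\dfrac qr\Big(1-\dfrac1r\Big)^{q},&L>2q.\end{cases}\tag{3}$$

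**Theorem 1 (Exact Factor for Small Latency).** Fix $M,L,f,g$, and let $s=o(B)$.

(a) For $R>R_0$, a PE policy with Schedule 1 is $R$-universal. For $1\le R<R_0$, we have $\liminf_{\alpha\to0}\Delta_R^*\ge1/L$.

(b) The same factor governs expected times:
$$\lim_{\alpha\to0}\ \inf_\Gamma\max_k\frac{E\,T_k^\Gamma}{\inf_{\Gamma'}E\,T_k^{\Gamma'}}=R_0 .$$

(c) The supremum of $R_0$ over $M,L$ is $e/(e-1)$.

**Proof.** The floors at the declaration times of any policy define a feasible point of a linear program, and Schedule 1 realizes every feasible point. The details are in Appendix A.3. ∎

Part (b) extends to the heterogeneous processes considered in [11].

**Proposition 1.** Let process $m$ have its own pair $(f_m,g_m)$, with positive finite divergences, and let $s=o(B)$. Suppose it is known only that $\ell\le|H|\le\ell'$, where $\ell<M$, and impose the error constraints under each allowed $H$.

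For a nonempty allowed $H$, let $a_1\le\dots\le a_{|H|}$ be the numbers $1/D(g_i\|f_i)$, $i\in H$. Let $V=\sum_{j\notin H}1/D(f_j\|g_j)$ if $|H|=\ell$, and $V=\infty$ otherwise. Then the limit in Theorem 1(b), with expectations taken under $H$, is the explicit number $R^\circ$ of Lemma A4. One family of policies comes arbitrarily close to it for all $H$ at once.

In particular, the limit is at most $e/(e-1)$, and it exceeds 1 if and only if $a_1<V<\sum_i a_i$.

**Proof.** See Appendix A.3. ∎

#### 3.3.2. Performance Analysis for Scenario 2

Each increase of the floor now requires a costly tour of the normal processes. The loss is nevertheless bounded.

**Theorem 2 (Arbitrary Latency).** Fix $M,L,f,g$. For every function $s(\alpha)\ge0$ and every $R>2$, a PE policy with Schedule 2, run with $\sigma=s/B$, is $R$-universal.

**Proof.** Until the $k$-th declaration, neither $u$ nor $v$ exceeds a lower bound on the $k$-th time of any trajectory. See Appendix A.4. ∎

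Now let $s/B\to\sigma\in(0,\infty)$ as $\alpha\to0$, and afterwards let $M\to\infty$ with $L/M\to p\in(0,1)$. Put
$$A=pa,\qquad K=(1-p)b,\qquad\sigma_1=p\sigma,\qquad\sigma_0=(1-p)\sigma .$$
If $A\le K$, set $R_\sigma=1$. If $A>K$, then for $R\ge1$ write $\rho=R(A+\sigma)$ and define
$$w(y)=\min\left\{\frac1{\rho-\sigma_1-A(1-y)},\ \frac{\rho-Ay}{\rho(\rho-A)}\right\},\tag{4}$$
$$\Psi(R)=\inf\left\{\sigma_1w(0)+\sum_{i=0}^{n-1}\big[\sigma_0+K(y_{i+1}-y_i)\big]w(y_i)+R(A-K)w(y_n)\right\}.\tag{5}$$
The infimum is over $n\ge1$ and paths $0=y_0\le\dots\le y_n\le1$. Set
$$R_\sigma=\inf\{R\ge1:\Psi(R)\le1\}.$$
The two entries in (4) correspond to revisiting an anomaly later and to sampling it in advance.

**Theorem 3 (Exact Factor for Large Systems).** Fix $f,g,p,\sigma$ as above. Then
$$\lim_{M\to\infty}\limsup_{\alpha\to0}\Delta_R^*=0\quad\text{if }R>R_\sigma,\qquad\liminf_{M\to\infty}\liminf_{\alpha\to0}\Delta_R^*>0\quad\text{if }1\le R<R_\sigma .$$

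**Proof.** Schedule 3 gives the upper bound. For the converse, we weight each instant by $w$ of the current floor and charge it to the process being served. See Appendix A.5. ∎

**Corollary 1.** Let $A>K$.

(a) For every $\sigma>0$,
$$\frac A{A+\sigma}+\frac\sigma{K+\sigma}\le R_\sigma\le\min\left\{\frac{A+\sigma}{K+\sigma},\ 1+\frac A{A+\sigma}\right\}.$$
Hence, for every $f,g$ and $R<2$, some choice of $M,L,\sigma$ admits no $R$-universal family.

(b) If $\sigma\ge b/4$ and $A^2\ge K(3A+\sigma)$, then $R_\sigma=1+A/(A+\sigma)$.

(c) If $A>2K$, then as $\sigma\to0$,
$$R_\sigma=\frac e{e-1}+\frac{2\sqrt2\,(e-\sqrt e)}{(e-1)^{3/2}}\sqrt{\frac\sigma b}+O(\sigma).$$

**Proof.** See Appendix A.6. ∎

## 4. Numerical Results

The numbers below are evaluations of the formulas, not simulations. We use the Poisson pair of [1] with means $\lambda_f=2$ and $\lambda_g=0.01$, for which $a\approx0.5163$ and $b\approx0.1162$.

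### 4.1. Scenario 1

For $M=20$ and $L=7$, we have $r\approx2.93$. Pure confirmation needs the factor $L/r\approx2.39$. Pure exclusion, which DMSC selects here, needs the factor $r$. The optimal factor is $R_0\approx1.42$.

The two systems simulated in [1] have $L=2$, with $r\approx0.68$ and $r\approx4.31$. Both have $R_0=1$, so at small latency they do not exhibit this conflict.

### 4.2. Scenario 2

For $p=1/2$, Corollary 1 gives the following values.

| $\sigma$ | $\to0$ | 0.03 | 0.1 | 0.3 | 2 |
|---|---|---|---|---|---|
| $R_\sigma$ | 1.582 | 1.896 | 1.721 | 1.462 | between 1.086 and 1.098 |

### 4.3. Discussion

Latency has two opposing effects. A small latency penalizes the repeated tours that gradual exclusion needs, while each pure case needs only one tour. A large latency makes the first tour dominate all other work, and the two cases then differ little.

## 5. Conclusions

When the number of anomalies is known, early and late detections can compete. For small latency, we determined the exact speed-up that serves all bounded nondecreasing costs at once, and it is at most $e/(e-1)$. With arbitrary latency, the sharp worst-case constant is 2.

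For $s$ comparable to $B$, our exact formula is a large-system limit, and the exact factor for fixed $M$ remains open. The converse in that regime uses deadline costs, so a smaller factor may suffice if only expected times are compared.

## Appendix A. Proof for Theorems

### Appendix A.1. The Lower Bound for Any Policy

Draw the observations of each process in advance, and let $Z_m(n)$ be the sum of its first $n$ log-likelihood ratios. For every constant $c$, the strong law of large numbers gives
$$\max_{n\le cB}|Z_i(n)-n/a|=o_P(B)\quad(i\in H),\qquad\max_{n\le cB}|Z_j(n)+n/b|=o_P(B)\quad(j\notin H).\tag{A1}$$

**Lemma A1.** Fix $M,L$ and $\varepsilon\in(0,1)$. Divide all times in a run of an admissible policy by $(1-\varepsilon)B$. With probability $1-o(1)$, uniformly in the policy and in $s$, the resulting trajectory is valid.

**Proof.** Fix $H$, $i\in H$ and $j\notin H$. Let $H'=(H\setminus\{i\})\cup\{j\}$ and $C=\binom ML$. Admissibility gives $P_H(\delta_i=0)\le C\alpha$ and $P_{H'}(\delta_i=1)\le C\alpha$. The log-likelihood ratio of $H$ against $H'$ is $S_i-S_j$, so
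$$P_H\big(\delta_i=1,\ (S_i-S_j)(\tau_i)\le(1-\varepsilon/2)B\big)\le e^{(1-\varepsilon/2)B}C\alpha=C\alpha^{\varepsilon/2}.$$
If $x_i+x_j<1$ at the declaration of $i$, the sample sizes satisfy $n_i/a+n_j/b<(1-\varepsilon)B$. By (A1), this forces $S_i-S_j\le(1-\varepsilon/2)B$, outside a policy-independent event of probability $o(1)$. A union bound over $i,j$ completes the proof. ∎

List the states of the processes in order of first arrival, with unvisited processes appended in index order. Call this word $\omega$. Let $P_k$ be the position of its $k$-th anomaly and $Q$ the position of its last normal process.

**Lemma A2.** Under every policy, $\omega$ is uniform among the $\binom ML$ words. In a valid trajectory with word $\omega$, the $k$-th declaration time is at least
$$t_k^*(\omega)=\min\{ka+\sigma P_k,\ Nb+\sigma Q\}.$$

**Proof.** Given the history and the states of the visited processes, all placements of the remaining anomalies have the same likelihood. The letters of $\omega$ are therefore drawn without replacement.

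Let $y$ be the floor at the $k$-th declaration. By (2), $k$ anomalies have level at least $1-y$. There have been at least $P_k$ switches if $y<1$, and at least $Q$ switches if $y>0$. The elapsed time is thus at least $(1-y)(ka+\sigma P_k)+y(Nb+\sigma Q)$. ∎

### Appendix A.2. The Detection Times of the PE Policy

**Lemma A3.** Fix $M,L,\varepsilon$. Consider a schedule with $\sigma=s/B$ whose number of operations stays bounded as $\alpha\to0$. Let $\omega$ be the word of true states in index order.

(a) The PE policy is admissible, and with probability $1-o(1)$ it has $T_k\le(1+2\varepsilon)Bt_k(\omega)$ for all $k$.

(b) If $s=O(B)$, then $E\,T_k\le(1+2\varepsilon)B\,E\,t_k+o(B)$.

(c) Suppose $t_k\le R't_k^*$ for all $k$, outside a set of words of probability at most $\eta$. If $R>R'$ and $\varepsilon$ is small enough, then $\limsup_{\alpha\to0}\Delta_R(\mathrm{PE})\le\eta$.

**Proof.** (a) Write $\bar B=\log(LN/\alpha)$. If a normal process $j$ is declared abnormal, then $S_j-S_i\ge\bar B$ for some $i\in H$, since there are only $N-1$ other normal processes. Under $H$, $e^{S_j-S_i}$ is a nonnegative martingale with mean one. Ville's inequality bounds the probability of any false alarm by $LNe^{-\bar B}=\alpha$. A miss implies a false alarm, and Step 3 ensures termination.

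With probability $1-o(1)$, all guesses are correct. By (A1), we may also assume that after each operation, for $i\in H$ and $j\notin H$, the scheduled levels satisfy
$$S_i-S_j\ge(1+\varepsilon)(x_i+x_j)B-\varepsilon B/2 .$$
For small $\alpha$, condition (2) then triggers Step 4. Each operation takes at most $(1+\varepsilon)B$ times its noiseless duration, plus $O(\sqrt B)$. Since $t_k\ge\min(a,b)$, the claim follows.

(b) Let $\beta=\int\sqrt{fg}<1$. Under $H$, the process $e^{-(S_i-S_j)/2}\beta^{-n_i-n_j}$ is a martingale with mean one. After $d$ rounds of Step 3, it gives
$$P_H(S_i-S_j<\bar B)\le e^{\bar B/2}\beta^{2dB}.$$
Hence $T_L/B$ has a bounded second moment. By the Cauchy–Schwarz inequality, the exceptional event in (a) contributes $o(B)$.

(c) Choose $\varepsilon$ with $(1+2\varepsilon)R'\le(1-\varepsilon)R$. By (a) and Lemmas A1 and A2,
$$E\,\Phi(T^{\rm PE}/R)-\eta-o(1)\le E\,\Phi\big((1-\varepsilon)Bt^*(\omega)\big)\le E\,\Phi(T^{\Gamma'})+o(1),$$
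uniformly in $\Phi$ and $\Gamma'$. ∎

### Appendix A.3. The Exact Factor in Scenario 1

**Lemma A4.** Let $0<a_1\le\dots\le a_L$, $A_k=\sum_{i\le k}a_i$ and $V\in(0,\infty]$. For $1\ge\xi_1\ge\dots\ge\xi_L\ge0$, put
$$t_k(\xi)=V(1-\xi_k)+\sum_{i\le k}a_i\xi_i,\qquad R^\circ=\min_\xi\max_k\frac{t_k(\xi)}{\min(A_k,V)},$$
with $\infty\cdot0=0$. If $V\le a_1$ or $V\ge A_L$, then $R^\circ=1$.

Otherwise, let $m$ be the largest index with $A_m\le V<A_L-A_{m-1}$. Put $h=\min(A_L-A_m,V)$ and $\Theta_k=\prod_{i\le k}(1-a_i/V)$. Then
$$1-\frac1{R^\circ}=\Theta_m\frac{A_m+h-V}{h}>0.\tag{A2}$$
In all cases, $R^\circ\le e/(e-1)$.

**Proof.** We always have $t_k\ge V(1-\xi_k)+A_k\xi_k$, so $R^\circ\ge1$. The choices $\xi\equiv0$ and $\xi\equiv1$ settle the two extreme cases. In the remaining case, $1\le m<L$, $0<\Theta_m<1$ and $h>V-a_m$.

*Lower bound.* Suppose $t_k\le R\min(A_k,V)$ for all $k$, and let $d_k=RA_k-t_k\ge0$. With $\xi_0=1$ and $t_0=0$,
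$$\Theta_{k-1}(t_k-t_{k-1})=V(\Theta_{k-1}\xi_{k-1}-\Theta_k\xi_k).\tag{A3}$$
Sum over $k\le m$. Using $\sum_{k\le m}\Theta_{k-1}a_k=V(1-\Theta_m)$ and summation by parts for the $d_k$, we obtain
$$V(1-\Theta_m\xi_m)\le RV(1-\Theta_m)-\Theta_{m-1}d_m.$$
Equivalently, $\xi_m\ge R-(R-1)/\Theta_m+d_m/(V-a_m)$. Also,
$$t_L-t_m\ge V(\xi_m-\xi_L)+(A_L-A_m)\xi_L\ge h\xi_m .$$
Since $h>V-a_m$, these inequalities give
$$RV\ge t_L\ge RA_m+h\big(R-(R-1)/\Theta_m\big).$$
Thus $R$ is at least the value in (A2).

*Upper bound.* Let $R$ be that value, and set $\xi_k=R-(R-1)/\Theta_k$ for $k\le m$. This sequence decreases from $\xi_0=1$ to $\xi_m=R(V-A_m)/h\ge0$, and (A3) gives $t_k=RA_k$ for $k\le m$.

If $h=A_L-A_m$, keep $\xi_k=\xi_m$ for $k>m$. Then $t_k\le RA_k$ and $t_k\le t_L=RV$. Otherwise, the maximality of $m$ gives $A_{m+1}>V$. Setting $\xi_k=0$ for $k>m$ then yields $t_k=RV$.

*The general bound.* Take $\xi_k=\zeta(A_k)$, where $\zeta(u)=(e-e^{u/V})_+/(e-1)$. Then
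$$t_k\le V(1-\zeta(A_k))+\int_0^{A_k}\zeta(u)\,du=\frac e{e-1}\min(A_k,V).\qquad∎$$

**Proof of Theorem 1.** Take $a_i=a$ and $V=Nb$. For $1<r<L$, we have $m=\min(q,L-q)$, and (A2) becomes (3). Schedule 1 has times at most $t_k(\xi)+o(1)$, and $t_k^*\ge\min(ka,Nb)$. Lemmas A1–A3 therefore give the upper bounds in (a) and (b), together with
$$\inf_{\Gamma'}E\,T_k^{\Gamma'}\sim B\min(ka,Nb).$$

Now take any admissible policy. On the event of Lemma A1, let $\xi_k$ be one minus the floor at the $k$-th declaration. By (2), $T_k\ge(1-\varepsilon)Bt_k(\xi)$ for all $k$. Hence, for some $k$,
$$P\big(T_k\ge(1-\varepsilon)R_0B\min(ka,Nb)\big)\ge1/L-o(1).$$
For $R<R_0$, choose $\varepsilon$ with $(1+3\varepsilon)R<(1-\varepsilon)R_0$. Let $\Phi$ indicate that the $k$-th time exceeds $(1+3\varepsilon)B\min(ka,Nb)$. The PE policy with $\xi\equiv0$ or $\xi\equiv1$ has expected cost $o(1)$. This proves (a).

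Each $t_k$ is affine on a convex domain. Therefore $E\,T_k\ge(1-\varepsilon-o(1))Bt_k(\bar\xi)$, where $\bar\xi$ is the conditional mean of $\xi$ on the event of Lemma A1. This proves (b).

Part (c) follows from Lemma A4 and from (3), by letting $r\to\infty$ with $L>2r$. ∎

**Proof of Proposition 1.** Define each level using the divergences of its own process. The proof of Lemma A1 is unchanged. When $|H|>\ell$, comparison with $H\setminus\{i\}$ further forces $x_i=1$ at the declaration of $i$, which corresponds to $V=\infty$. Since $\xi$ is nonincreasing, the rearrangement inequality shows that every order of declaration gives times at least $t_k(\xi)$. The lower bounds follow as above.

For achievability, guess $H$ in the initial sweep. Run the optimal Schedule 1 for the guess, taking anomalies in increasing order of $a_i$. If the guess is not allowed, go to Step 3. In place of Step 4, declare $m$ to have its state under an allowed set $\hat H$ as soon as
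$$\sum_{i\in\hat H}S_i-\sum_{i\in H'}S_i\ge\log(2^M/\alpha)$$
for all allowed $H'$ that disagree with $\hat H$ on $m$. Ville's inequality and a union bound over $\hat H$ bound the error probability by $\alpha$.

Take $\hat H=H$ and $i\in H\setminus H'$. The left side is $\sum_{H\setminus H'}S_m-\sum_{H'\setminus H}S_m$, and each signed term is at least $-o_P(B)$. These terms include $S_i$ and, when $|H|=\ell$, some $-S_j$ with $j\notin H$. Lemma A3(a) therefore still holds. So does Lemma A3(b), with the martingale taken over the processes where $H$ and $H'$ differ. ∎

### Appendix A.4. Universality for Arbitrary Latency

In Schedule 2, the elapsed time is at most $u+v$. Consider a step that starts with fewer than $k$ anomalies declared. Then $i<P_k$ and $j<Q$, so
$$u+\sigma+a\le ka+\sigma P_k,\qquad v+\sigma+b\le Nb+\sigma Q .$$
The step changes one of $u,v$ to a value at most $\sigma+\min(u+a,v+b)\le t_k^*$. Both are therefore at most $t_k^*$ at the $k$-th declaration, and $t_k\le2t_k^*$ for every word. There are at most $2M$ operations, so Lemma A3(c) proves Theorem 2. ∎

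### Appendix A.5. The Exact Factor in Large Systems

Here $o(\cdot)$ refers to $M\to\infty$. By Hoeffding's inequality for sampling without replacement, a word is *typical* with probability $1-o(1)$, meaning that
$$\max_k|P_k-k/p|=o(M),\qquad Q=M-o(M).$$
For typical words, uniformly in $k$,
$$t_k^*=M\min\{(A+\sigma)k/L,\ K+\sigma\}+o(M).\tag{A4}$$

If $A\le K$, a sweep that only confirms anomalies has $t_k=ka+\sigma P_k\le(1+o(1))t_k^*$, and Lemma A3(c) finishes the proof. Assume now that $A>K$.

The function $w$ is nonincreasing, with $w(0)=1/(\rho-A)$ and $w(1)=1/\rho$. For fixed $y$, $Rw(y)$ is nonincreasing in $R$. Thus every term of (5) is nonincreasing in $R$. The first term is strictly decreasing and does not depend on the path, so $\Psi$ is strictly decreasing.

**Upper bound.** Let $R_\sigma<R'<R$, and evaluate $\rho$ and $w$ at $R'$. Choose a path whose value in (5) is at most 1. Put
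$$W_0=\sigma+Ky_1,\qquad W_i=\sigma_0+K(y_{i+1}-y_i)\quad(0<i<n),$$
and choose $W_n\ge R'(A-K)$ so that $\sum_{i=0}^nW_iw(y_i)=1$.

Mark $i\ge1$ early if the second entry of (4) attains the minimum at $y_i$, and late otherwise. Define
$$\mu_i=\frac{W_i}\rho\ \ (i\text{ early}),\qquad\mu_i=W_iw(y_i)\ \ (i\text{ late}),\qquad\mu_0=\frac{W_0+\sum_{i\text{ early}}A(1-y_i)\mu_i}{\rho-A}.$$
By (4), $\sum_i\mu_i=\sum_iW_iw(y_i)=1$.

For a typical word, in units of $M$ and up to $o(1)$, stage 0 lasts
$$W_0+A\mu_0+\sum_{i\text{ early}}A(1-y_i)\mu_i=\rho\mu_0 .$$
Stage $i$, for $0<i<n$, lasts $W_i$ if it is early and $W_i+(\sigma_1+A(1-y_i))\mu_i$ if it is late. Both expressions equal $\rho\mu_i$. Likewise, stage $n$ lasts $\rho\mu_n-W_n$.

The floor is at least $y_i$ throughout stage $i$. Group $i$ is therefore declared either by the start of that stage or at a constant rate during it. Consequently,
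$$t_k\le M\rho k/L+o(M),\qquad t_L\le M(\rho-W_n)+o(M)\le MR'(K+\sigma)+o(M).\tag{A5}$$

The error $o(M)$ is too large for the first few declarations, so we add an initial period. Fix a small $\eta>0$. On the first $\lfloor\eta M\rfloor$ processes, only confirm the anomalies, whose number is $k_0=\eta L+o(M)$. Then run Schedule 3 on the remaining processes, inserting the skipped normal processes evenly into every pass over the normal processes.

The insertion inflates durations by at most $1/(1-\eta)$, up to $o(M)$. Applying (A5) to the remaining processes gives
$$t_k\le\frac{M\rho k}{(1-\eta)L}+o(M)\quad(k>k_0),\qquad t_L\le M\big[R'(K+\sigma)+\eta(A+\sigma)\big]+o(M).$$
For $k\le k_0$, we have exactly $t_k=ka+\sigma P_k$. Together with (A4), these bounds give $t_k\le(R'+O(\eta)+o(1))t_k^*$ for all $k$. For small $\eta$, Lemma A3(c) proves the first assertion of Theorem 3.

**Lower bound.** Let $R<R'<R_\sigma$, and evaluate $\rho$ and $w$ at $R'$. Since $\Psi(R')>1$, we can fix an integer $G$ with
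$$\rho w(0)/G<\Psi(R')-1.$$
Measure trajectory times in units of $M$. We claim that for large $M$, no valid trajectory with a typical word meets all $G+1$ deadlines
$$t_{\lceil dL/G\rceil}\le\rho d/G\quad(d=1,\dots,G),\qquad t_L\le R'(K+\sigma).\tag{A6}$$

Suppose one does. Write $T=t_L$ and $Y=y(T)$, and hold the floor at $Y$ after time $T$. Define
$$W(t)=w(y(t)),\qquad\widetilde W(t)=W\big((t-b/M)_+\big).$$
Then $W$ is nonincreasing, $\widetilde W\ge W$, and $\int_0^T\widetilde W\le\int_0^TW+o(1)$. We bound $\int_0^T\widetilde W$ from below by charging each stay, and the switch before it, to the process visited.

If $Y=0$, all anomalies have been visited by time $T$. If $Y>0$, all normal processes have. In both cases, the first $\min(P_L,Q)-1=M-o(M)$ processes complete their first visits before $T$, while the floor is still zero. Call these processes *regular*.

*Regular normal processes.* Follow such a process up to the visit in which its level reaches $Y$, including at least its first visit. Its levels after these visits, truncated at $Y$, form a path $0=y_0\le\dots\le y_n=Y$.

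The raising from $y_i$ to $y_{i+1}$ lasts at most $b/M$, and before it starts the floor is at most $y_i$. Thus $\widetilde W\ge w(y_i)$ during that raising and the preceding switch. The process is charged at least
$$\frac1M\sum_{i<n}\big[\sigma+b(y_{i+1}-y_i)\big]w(y_i).$$
Let $J(Y)$ be the infimum of the middle sum in (5) over paths ending at $Y$. It is bounded by $(\sigma_0+K)w(0)$. The regular normal processes are therefore charged at least $J(Y)-o(1)$ in total.

*Regular anomalies.* Let $y$ be the floor when such an anomaly is declared. Its first switch has weight $w(0)$. If it reaches level $1-y$ during its first visit, that raising also has weight $w(0)$. Otherwise, a second switch and all raising up to $1-y$ precede the declaration, and have weight at least $w(y)$. Its charge is at least
$$\frac{\sigma_1w(0)+\min\{A(1-y)w(0),\ (\sigma_1+A(1-y))w(y)\}}{pM}\ \ge\ \frac{\sigma_1w(0)+\rho w(y)-1}{pM}.$$
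The last inequality holds because $w(y)$ is at most each of the two entries in (4).

Adding all charges gives
$$\int_0^TW\ge J(Y)+\sigma_1w(0)+\frac\rho L\sum_kW(t_k)-1-o(1).\tag{A7}$$
By (A6), $t_k\le\rho(k/L+1/G)$ and $\rho-T\ge R'(A-K)$. Since $W$ is nonincreasing,
$$\frac\rho L\sum_kW(t_k)\ge\int_0^\rho W-\frac{\rho w(0)}G-o(1)\ge\int_0^TW+R'(A-K)w(Y)-\frac{\rho w(0)}G-o(1).$$
Substitution into (A7) yields $1\ge\Psi(R')-\rho w(0)/G-o(1)$. This contradicts the choice of $G$ and proves the claim.

Finally, choose $\varepsilon$ with $(1+3\varepsilon)R<(1-\varepsilon)R'$. For small $\alpha$, the switches of the trajectory in Lemma A1 last at least $\sigma$. By Lemmas A1 and A2, every admissible policy violates some deadline $t_k\le D$ of (A6) with probability at least $1/(G+1)-o(1)$ in the iterated limit.

Let $\Phi$ indicate that the $k$-th time exceeds $(1-\varepsilon)BMD/R$. A pure confirmation sweep or a pure exclusion sweep has noiseless $k$-th time at most $MD/R'+o(M)$ on typical words. By Lemma A3(a), its implementation has expected cost $o(1)$. Hence
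$$\liminf_{M\to\infty}\liminf_{\alpha\to0}\Delta_R^*\ge\frac1{G+1}.\qquad∎$$

### Appendix A.6. Evaluation of the Factor

**Proof of Corollary 1(a).** Take $n=1$. The path with $y_1=0$ has value 1 at $R=(A+\sigma)/(K+\sigma)$. The path with $y_1=1$ has value 1 at $R=1+A/(A+\sigma)$. This gives the upper bound.

Since $w\ge1/\rho$, every path has value at least $\sigma/(\rho-A)+(A-K)/(A+\sigma)$. Requiring this to be at most 1 gives the lower bound.

At $\sigma=\sqrt{AK}$, the lower bound equals $2/(1+\sqrt{K/A})$, which tends to 2 as $p\to1$. Theorem 3 then gives the last assertion. ∎

**Proof of Corollary 1(b).** The identity
$$(\rho-Ay)(\rho-A+Ay)=\rho(\rho-A)+A^2y(1-y)\tag{A8}$$
shows that $w(y)\ge1/(\rho-A+Ay)$. Take $\rho=2A+\sigma$, so that $w(y)\ge w(0)/(1+y)$.

Since $\sigma_0/K=\sigma/b\ge1/4\ge y_i(y_{i+1}-y_i)$, each summand of (5) with $i\ge1$ is at least $K(y_{i+1}-y_i)w(0)$. A path ending at $y$ therefore has value at least
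$$\frac{\sigma+Ky}{A+\sigma}+\frac{(2A+\sigma)(A-K)}{(A+\sigma)(A+\sigma+Ay)}.$$
This is at least 1 if and only if $(2A+\sigma)(A-K)\ge(A-Ky)(A+\sigma+Ay)$. Equality holds at $y=1$, and the right side is nondecreasing on $[0,1]$ when $A^2\ge K(3A+\sigma)$.

Thus $\Psi(1+A/(A+\sigma))\ge1$. Part (a) and the strict monotonicity of $\Psi$ finish the proof. ∎

**Proof of Corollary 1(c).** Put $\varphi=\sigma/b$, $\lambda=A/K>2$ and $z=R-1+y$. By (4) and (A8), $w(y)=(1+O(\sigma))/(Az)$ uniformly for $R\in[3/2,2]$. Hence
$$\lambda\Psi(R)=\inf\left\{\sum_{i<n}\frac{\varphi+z_{i+1}-z_i}{z_i}+\frac{R(\lambda-1)}{z_n}\right\}+O(\sigma),$$
where $R-1=z_0\le\dots\le z_n\le R$.

Let $F(z)=\log z-2\sqrt{2\varphi/z}$, and let $z'=z+d$ with $d\ge0$. The inequality $t-\log(1+t)\ge t^2/(2(1+t))$ and the arithmetic–geometric mean inequality give
$$\frac{\varphi+d}z-\log\frac{z'}z\ \ge\ \frac\varphi z+\frac{d^2}{2zz'}\ \ge\ \frac{\sqrt{2\varphi}\,d}{z\sqrt{z'}}\ \ge\ 2\sqrt{2\varphi}\Big(\frac1{\sqrt z}-\frac1{\sqrt{z'}}\Big).$$
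So each summand is at least $F(z_{i+1})-F(z_i)$. Because $\lambda>2$, the function $F(z)+R(\lambda-1)/z$ decreases on $[R-1,R]$ for small $\varphi$. The infimum is therefore at least $F(R)-F(R-1)+\lambda-1$.

For a matching path, space the numbers $\sqrt{z_i}$ equally from $\sqrt{R-1}$ to $\sqrt R$, with step $\sqrt{\varphi/2}+O(\varphi)$. Then $z_{i+1}-z_i=\sqrt{2\varphi z_i}+O(\varphi)$. Each summand, and each increment of $F$, equals
$$\log(z_{i+1}/z_i)+2\varphi/z_i+O(\varphi^{3/2}).$$
There are $O(\varphi^{-1/2})$ summands, so
$$\lambda(\Psi(R)-1)=\log\frac R{R-1}-1+2\sqrt{2\varphi}\Big(\frac1{\sqrt{R-1}}-\frac1{\sqrt R}\Big)+O(\sigma).$$
The derivative of $\log(R/(R-1))$ at $R=e/(e-1)$ is $-(e-1)^2/e$. Expanding around that point and using the monotonicity of $\Psi$ gives the stated formula. ∎
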